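# Exact convergence order and an accuracy barrier for ergodic control problems of sediment replenishment

Claude

*Autonomous unpublished manuscript*

**(Running title: an accuracy barrier in ergodic sediment control)**

**Abstract** We determine how accurately the effective Hamiltonian of the sediment replenishment model of Yoshioka, Tsujimura, and Yaegashi can be computed on a grid. The jumps are $\alpha$-stable and the benchmark outflow is $\mu x^{1-\alpha}$ with $\mu>0$. If replenishment is cheap enough to be used, their scheme, read as a midpoint rule, has exact order $\alpha$ for the potential and exact order $\theta$ for the effective Hamiltonian. The exponent $\theta$ solves a gamma-function equation and takes every value in $(\alpha,1)$ as $\mu$ varies. Under the same cost condition, no deterministic method using the outflow values on a uniform grid has a better worst-case order over an explicit class of outflows comparable to the benchmark. With grading exponent $r\neq1/\theta$, the optimal order is $\min\{1,r\theta\}$. The results cover both replenishment rules of the model and its robust version.

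## 1. Introduction

A dam interrupts the sediment supply of a river, and the deficit has to be replenished at a cost. Yoshioka et al. [1] formulated this task as an ergodic control problem with Poisson observations. Its Hamilton–Jacobi–Bellman (HJB) equation has two unknowns: the long-run cost $H$, called the effective Hamiltonian, and a potential $\Phi$. They solved a benchmark exactly and used it to test a finite difference scheme. The observed orders were close to $\alpha$ for $\Phi$ and mostly near $0.9$ for $H$. They regarded the scheme as non-monotone and left its convergence open. Schemes for related sediment models were tested on exact or manufactured solutions in [2, 3].

Error bounds for fractional HJB equations in the whole space are available [4], but the difficulty here lies at the depleted state. The closest theory concerns the L1 scheme, because the jump operator of [1] is a Caputo derivative. For standard Caputo equations with solutions behaving like $x^\alpha$, that scheme has order $\alpha$ uniformly and order one away from the origin [5–8]. Variable-coefficient multi-term equations have been analyzed a posteriori [9]. Since $H$ is determined by $\Phi(1)$, one would expect the value $0.9$ to tend to one under refinement.

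The objective of this paper is to show that it does not, and to find the limit of possible improvement. The true order is the root $\theta\in(\alpha,1)$ of

$$
\mu(\theta-\alpha)=\frac{\lambda\,\Gamma(1-\alpha)}{\alpha}\,\frac{\Gamma(1+\alpha-\theta)}{\Gamma(1-\theta)},\tag{1}
$$

where $\lambda$ is the jump intensity parameter. The exact potential of [1] is a multiple of $x^\alpha$ for every $\mu$, so its regularity does not explain this order. The cause is a singular solution $x^{\alpha-\theta}$ of the homogeneous equation, which carries the error made in the first few cells across the domain.

We prove an upper bound over a class of outflows comparable to $x^{1-\alpha}$. When replenishment is worthwhile, we prove a matching lower bound at the benchmark and a worst-case lower bound for all deterministic methods based on point values.

Several ideas are borrowed. Discrete barrier functions for the L1 scheme were developed by Kopteva [7] and Kopteva and Meng [8]. Our regularity proof uses a cordial Volterra operator in the sense of Vainikko [10]. Parameter-dependent orders for a linear Volterra equation with a different scale-invariant kernel were studied by Lima and Diogo [11]. Hiding a perturbation between sample points is a standard lower-bound technique [12]. To our knowledge, the order (1) and its optimality are new.

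Section 2 presents the model. Section 3 presents the schemes and their upper error bounds, and Section 4 the lower bounds. Section 5 concludes. All proofs are in **Appendix A**.

## 2. Mathematical model

### 2.1 HJB equation

Fix $\alpha\in(0,1)$ and $\lambda,\mu,\Lambda,c,d>0$, and set $\ell=\lambda/\alpha$. The storage lies in $D=[0,1]$. It decreases through an outflow $S$ and through jumps with Lévy measure $\lambda z^{-1-\alpha}\mathrm dz$, truncated at zero. The associated operator is given by $\mathcal Af(0)=0$ and

$$
\mathcal Af(x)=S(x)f'(x)+\lambda\int_0^x\frac{f(x)-f(y)}{(x-y)^{1+\alpha}}\,\mathrm dy+\ell x^{-\alpha}\{f(x)-f(0)\},\quad x>0 .\tag{2}
$$

Observations arrive at rate $\Lambda$. If the observed storage $x$ is in a set $R$, it may be refilled at cost $c(1-x)+d$. The rules $\Xi_1$ and $\Xi_2$ of [1] correspond to $R=D$ and $R=\{0\}$. With $\chi$ an indicator function, the HJB equation is

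$$
H+\mathcal A\Phi(x)+\chi_R(x)\,G\big(\Phi(x)-\Phi(1)-c(1-x)-d\big)=\chi_{\{0\}}(x),\qquad\Phi(0)=0 .\tag{3}
$$

The choice $G(t)=\Lambda t^+$ gives equation (6) of [1]. The choice $G(t)=\Lambda\gamma^{-1}(1-e^{-\gamma t^+})$, $\gamma>0$, gives the robust equation (34) there. **Every result below holds for both choices of $R$ and of $G$.** A classical solution has $\Phi\in C(D)\cap C^1((0,1])$ and satisfies (3) pointwise.

We consider the class of outflows

$$
\mathcal S=\big\{S(x)=x^{1-\alpha}s(x):\ s\in C^1((0,1]),\ \ \mu/2\le s\le\mu,\ \ |xs'(x)|\le\mu\big\}.
$$

It contains the *benchmark* $S_0(x)=\mu x^{1-\alpha}$. The letter $C$ denotes positive constants that may depend on the fixed parameters and exponents, but not on $S\in\mathcal S$, the position, or the resolution.

### 2.2 Critical exponent

For $\beta>-1$, set $P_\beta(x)=x^\beta$ for $x>0$ and $P_\beta(0)=0$. Define

$$
\psi(\beta)=\ell\,\Gamma(1-\alpha)\frac{\Gamma(1+\beta)}{\Gamma(1+\beta-\alpha)},\qquad\Psi(\beta)=\mu\beta+\psi(\beta).
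$$

***Proposition 1***

*The function $\psi$ is increasing, and for $x>0$*

$$
\mathcal AP_\beta(x)=\{s(x)\beta+\psi(\beta)\}x^{\beta-\alpha}.\tag{4}
$$

*Equation (1), namely $\Psi(\alpha-\theta)=0$, has exactly one root $\theta\in(\alpha,1)$. The map $\mu/\lambda\mapsto\theta$ is a decreasing bijection from $(0,\infty)$ onto $(\alpha,1)$.*

We write $\rho=\theta-\alpha$ and

$$
\kappa=1/\Psi(\alpha)=(\mu\alpha+\lambda\pi/\sin\pi\alpha)^{-1}.
$$

This is the constant $\kappa$ of [1]. The condition $c+d<\kappa$ means that replenishment is worthwhile in the benchmark.

### 2.3 Classical solutions

For $f$ with $f(0)=0$ and $f'$ locally Lipschitz on $(0,1]$, set

$$
[f]_\beta=\max_{n=0,1,2}\ \operatorname*{ess\,sup}_{0<x\le1}\,x^{n-\beta}|f^{(n)}(x)| .
$$

***Proposition 2***

*For each $S\in\mathcal S$, equation (3) has a unique classical solution, and $[\Phi]_\alpha\le C$. For $S=S_0$, there is $k>0$ with $[\Phi+kP_\alpha]_{2\alpha}\le C$. If $S=S_0$ and $c+d<\kappa$, then $b:=-\Phi(1)-c-d$ is positive.*

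We write $H(S)$ when the outflow varies.

## 3. Numerical method

### 3.1 Finite difference schemes

Use the grid $x_i=(i/M)^r$, $0\le i\le M$, with $r\ge1$. If $r=1$, set $h=1/M$. Write $f_i=f(x_i)$, and let $\bar f$ be the piecewise linear interpolant. A scheme imposes (3) at the grid points, with $\mathcal A$ replaced by an operator $\mathcal A_M$ such that $\mathcal A_Mf(0)=0$. We consider three schemes.

**Midpoint scheme** ($r=1$). With $z_j=(j-\frac12)h$,

$$
\begin{aligned}
\mathcal A_Mf(x_i)={}&\Big\{S(x_i)+\frac{\lambda x_i^{1-\alpha}}{1-\alpha}\Big\}\frac{f_i-f_{i-1}}h+\ell x_i^{-\alpha}(f_i-f_0)\\
&+\lambda h\sum_{j=1}^i\Big\{f_i-\frac{f_{i-j}+f_{i-j+1}}2-z_j\frac{f_i-f_{i-1}}h\Big\}z_j^{-1-\alpha}.
\end{aligned}\tag{5}
$$

**L1 scheme** ($r\ge1$). Set $\mathcal A_Mf(x_i)=\mathcal A\bar f(x_i)$, using the left derivative.

**Fitted scheme** ($r\ge1$). In the L1 scheme, replace the derivative multiplying $S$ by $\alpha x_i^{\alpha-1}(f_i-f_{i-1})/(x_i^\alpha-x_{i-1}^\alpha)$. This differentiates $x^\alpha$ exactly.

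***Remark 1*** Scheme (5) is our reading of (22)–(26) in [1]. There the quadrature node is printed as $x_{j+1/2}$, although the averaged values belong to the cell $(x_{j-1},x_j)$. We treat this as an index shift, since the literal formula has an error of order $h^{1-\alpha}$ even for $f(x)=x$. Our results do not concern the literal formula.

***Definition 1***

*A scheme is admissible if it satisfies (M) and (C) for all $S\in\mathcal S$. It is dissipative if it satisfies (D).*

- *(M) $\mathcal A_Mf(x_i)=\sum_{j<i}a_{ij}(f_i-f_j)$, with $a_{ij}\ge0$ and $a_{i0}\ge\ell x_i^{-\alpha}$ for $i\geq1$.*
- *(C) For each $\beta>-1$ and $i\geq 1$, $\ |(\mathcal A_M-\mathcal A)f(x_i)|\le C[f]_\beta\,x_i^{\beta-\alpha}\,i^{-\min\{1,1+\beta\}}$.*
- *(D) For $S=S_0$ and $i\geq1$, $\ (\mathcal A_M-\mathcal A)P_\alpha(x_i)\ge\delta_i>0$, with $\delta_i$ independent of $M$.*

***Proposition 3***

*The three schemes are admissible and dissipative.*

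In particular, (5) is monotone. The negative term noted in [1, Remark 7] is absorbed by the compensating drift.

### 3.2 Convergence

***Theorem 1***

*Let $S\in\mathcal S$, $r\ge1$, $r\theta\ne1$, and $p=\min\{1,r\theta\}$. An admissible scheme has a unique solution $(H_M,\Phi_M)$, and*

$$
|H_M-H|\le CM^{-p},\qquad|\Phi_M(x_i)-\Phi(x_i)|\le CM^{-p}\big(1+x_i^{\alpha-p/r}\big)\quad(1\le i\le M).
$$

On a uniform grid, the errors are therefore at most $Ch^\theta$ and $Ch^\theta x_i^{\alpha-\theta}\le Ch^\alpha$.

## 4. Lower bounds

### 4.1 Exact order for the benchmark

***Theorem 2***

*Let $S=S_0$, $c+d<\kappa$, and $r=1$. For every admissible dissipative scheme and all sufficiently small $h$,*

$$
C^{-1}h^\theta\le H_M-H\le Ch^\theta,\qquad C^{-1}h^\alpha\le\max_i|\Phi_M(x_i)-\Phi(x_i)|\le Ch^\alpha .
$$

Thus the schemes eventually overestimate the cost, and none is first order. A more accurate drift discretization was suggested in [1, Remark 6]. The fitted scheme shows that even a drift formula exact on $x^\alpha$ leaves both orders unchanged.

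### 4.2 A barrier for arbitrary methods

A method designed for $S_0$ alone can simply return the answer. The next result limits every method that must work throughout $\mathcal S$.

***Theorem 3***

*Let $c+d<\kappa$. For any points $0<x_1<\dots<x_M\le1$, there is $\tilde S\in\mathcal S$, smooth on $(0,1]$ and equal to $S_0$ near each $x_i$, such that*

$$
H(S_0)-H(\tilde S)\ge C^{-1}\max\{x_1^\theta,\,M^{-1}\}.
$$

*The constant does not depend on $M$ or on the points.*

The two outflows give identical samples. Combining this with **Theorem 1** gives the optimal order.

***Corollary 1***

*Let $c+d<\kappa$ and $x_i=(i/M)^r$, with $r\ge1$ and $r\theta\ne1$. Then*

$$
C^{-1}M^{-\min\{1,r\theta\}}\le\inf_{F:\mathbb R^M\to\mathbb R}\ \sup_{S\in\mathcal S}\big|F(S(x_1),\dots,S(x_M))-H(S)\big|\le CM^{-\min\{1,r\theta\}} .
$$

Hence (5) has the best worst-case order available on its grid, and any grading $r>1/\theta$ gives the L1 scheme first order. No deterministic method exceeds first order on $\mathcal S$, even with adaptive sampling: apply **Theorem 3** to the points it selects for $S_0$.

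### 4.3 Comparison with the reported computation

The reference values of $H$ in Tables 1–3 of [1] are slightly below those given by the closed form of $\kappa$. **Table 1** adjusts the published errors for this difference, taking their sign from **Theorem 2**.

**Table 1.** Rates for $H$ between $M=400$ and $M=1600$, with $\mu=0.1$ and $\lambda=0.2$.

| $\alpha$ | Reference in [1] | Closed form | Published rate | Adjusted rate | $\theta$ |
|---|---|---|---|---|---|
| 0.2 | 0.8539356 | 0.8539522 | 0.68 | 0.98 | 0.984 |
| 0.5 | 0.7672192 | 0.7672307 | 0.87 | 0.95 | 0.961 |
| 0.8 | 0.8623599 | 0.8623605 | 0.92 | 0.93 | 0.986 |

This comparison is only illustrative. We have not run the original code, and its potential errors differ by a few percent from those that (5) gives at the first nodes. Moreover, these data cannot reliably distinguish $\theta$ from one. The loss is larger for stronger outflow: $\alpha=0.5$, $\lambda=0.2$, and $\mu=1$ give $\theta\approx0.74$.

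## 5. Conclusions

For stable jumps and outflows in $\mathcal S$, we proved convergence of the midpoint scheme for the ordinary and robust HJB equations. When $c+d<\kappa$, its order $\theta$ for the effective Hamiltonian is exact at the benchmark and optimal over $\mathcal S$ on uniform grids. Grading the grid removes the loss.

We analyzed exact solutions of the discrete equations. Convergence of the fast-sweep iteration, the borderline grading $r=1/\theta$, and other Lévy measures were not treated.

## Appendix A

### *A.1 Comparison and stability*

Let $\mathcal L$ be either $\mathcal A$, acting on $C(D)\cap C^1((0,1])$, or a grid operator satisfying (M). If $f(0)=0$ and the maximum of $f$ over $[0,x]$ is attained at $x>0$, then (2) or (M) gives

$$
\mathcal Lf(x)\ge\ell x^{-\alpha}f(x)\ge\ell f(x).\tag{6}
$$

Consequently, if $q\ge0$, $f(0)=0$, and $(\mathcal L+q)f\le0$ on $(0,x]$, then $f\le0$ there. We call this *comparison*.

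Suppose that $(H^1,\Phi^1)$ and $(H^2,\Phi^2)$ solve (3) with operators $\mathcal L$ and $\mathcal L'$. Set $\varepsilon=H^1-H^2$ and $e=\Phi^1-\Phi^2$. Since $G$ is non-decreasing and $\Lambda$-Lipschitz, subtraction gives

$$
\varepsilon+\mathcal Le+q\,\{e-e(1)\}=\tau:=(\mathcal L'-\mathcal L)\Phi^2,\qquad e(0)=\tau(0)=0 .\tag{7}
$$

Here $q\in[0,\Lambda]$ is $\chi_R$ times a divided difference of $G$, taken to be the right derivative when the arguments coincide.

***Lemma A1*** *Assume (7), and let $v(0)=0$.*

*(i) If $v\ge0$ and $\mathcal Lv\ge|\tau|$, then $|\varepsilon|\le\Lambda v(1)$ and $|e|\le v+2\Lambda v(1)/\ell$.*

*(ii) If $v(1)\ge0$ and $(\mathcal L+q)v\le\tau$, then $\varepsilon\ge q(0)\,\ell\,v(1)/(\ell+\Lambda)$.*

*Proof.* The function $z=e-v$ vanishes at zero and satisfies

$$
\varepsilon+\mathcal Lz+q\{z-z(1)\}=\tau-(\mathcal L+q)v+qv(1).
$$

In case (i), evaluate this at a maximum point of $z$, possibly $0$. By (6), $\varepsilon+\ell\max z\le\Lambda v(1)$, where $\max z\ge0$. The same argument applies to $(-\varepsilon,-e)$, and both claims follow.

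In case (ii), a minimum point gives $\varepsilon+\ell\min z\ge0$, so $e(1)\ge v(1)-\varepsilon/\ell$. Equation (7) at zero reads $\varepsilon=q(0)e(1)$. Hence $e(1)\ge v(1)/(1+q(0)/\ell)$. □

Taking $v=0$ in (i) proves uniqueness for the continuous and discrete equations.

### *A.2 Proof of Proposition 1*

Substituting $y=xt$ in (2) gives (4) with

$$
\psi(\beta)=\ell+\lambda\int_0^1\frac{1-t^\beta}{(1-t)^{1+\alpha}}\,\mathrm dt .
$$

This function is strictly increasing and analytic for $\beta>-1$. For $\beta>0$, integration by parts turns it into $\ell\beta\int_0^1t^{\beta-1}(1-t)^{-\alpha}\mathrm dt$. This gives the gamma-function formula, which extends to $\beta>-1$ by analyticity.

In particular, $\psi(0)=\ell$ and $\psi(\alpha-1)=0$. Therefore $\psi(-\rho)/(\lambda\rho)$ decreases strictly from $\infty$ to $0$ on $(0,1-\alpha)$. Equation (1) sets this quantity equal to $\mu/\lambda$. □

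### *A.3 Proof of Proposition 2*

**Step 1: a linear estimate.** For bounded continuous $u$ on $(0,1]$, write $\|u\|_x=\sup_{(0,x]}|u|$ and $Ju(x)=\int_0^xy^{\alpha-1}u(y)\mathrm dy$. For $f=Ju$, Fubini's theorem gives

$$
\mathcal Af(x)=S(x)f'(x)+\ell\int_0^x\frac{f'(y)}{(x-y)^\alpha}\mathrm dy=s(x)u(x)+\ell\int_0^1\frac{t^{\alpha-1}u(xt)}{(1-t)^\alpha}\mathrm dt=:Tu(x).\tag{8}
$$

We claim that, uniformly over all bounded continuous $s\ge\mu/2$,

$$
\|u\|_x\le C\|Tu\|_x .\tag{9}
$$

Since $\mathcal AP_\alpha\ge\psi(\alpha)$, comparison gives $|f(y)|\le\|Tu\|_x\,y^\alpha/\psi(\alpha)$ for $y\le x$. Choose $t_0<1$ with $\ell\int_{t_0}^1t^{\alpha-1}(1-t)^{-\alpha}\mathrm dt\le\mu/4$. For $y\le x$,

$$
\int_0^{t_0y}\frac{f'(z)}{(y-z)^\alpha}\mathrm dz=\frac{f(t_0y)}{(y-t_0y)^\alpha}-\alpha\int_0^{t_0y}\frac{f(z)}{(y-z)^{1+\alpha}}\mathrm dz=O(\|Tu\|_x).
$$

Thus $\frac\mu2\|u\|_x\le C\|Tu\|_x+\frac\mu4\|u\|_x$, proving (9).

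The method of continuity [13, Theorem 5.2] states that if a segment of bounded operators on a Banach space is uniformly bounded below and one endpoint is onto, then so is the other. Estimate (9) holds for $T+tI$ for all $t\ge0$, and this operator is invertible for large $t$. Hence $T$ is invertible.

**Step 2: existence.** Let $N(x,z)$ be continuous and $\Lambda$-Lipschitz in $z$, with $|N(x,0)|\le C$. Set $u_0=0$ and $u_{n+1}=T^{-1}N(\cdot,Ju_n)$. By (9) and induction,

$$
\|u_{n+1}-u_n\|_x\le C(Cx^\alpha)^n/n! .
$$

Hence

$$
\mathcal Af=N(x,f)\ \text{ on }(0,1]\ \text{ has a solution }f=Ju\text{ with }|u|\le C.\tag{10}
$$

For $R=D$, take $N=-1+G(b)-G(b+cx+z)$ with $b\in\mathbb R$. The iteration converges uniformly in $b$, so the solution $\Phi_b$ is bounded and continuous in $b$. The equation $b+c+d+\Phi_b(1)=0$ therefore has a root. For that root, $(1-G(b),\Phi_b)$ solves (3).

For $R=\{0\}$, let $m=JT^{-1}1\ge0$. Choose a root $b$ of $b+c+d=(1-G(b))m(1)$, and set $H=1-G(b)$ and $\Phi=-Hm$. Here $0<H\le1$, since $H\le0$ would give $b<0$ and then $H=1$.

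In both cases, $\Phi=Ju$ with $|u|\le C$.

**Step 3: regularity.** Put $g=Tu$, and write $u_t(x)=u(tx)$ for $0<t<1$, with the same notation for $g$ and $s$. Equation (3) and $|\Phi'|\le Cx^{\alpha-1}$ give $\|g-g_t\|_x\le Cx^\alpha|\ln t|$. Also $|s-s_t|\le\mu|\ln t|$. By (8),

$$
T(u-u_t)=g-g_t-(s-s_t)u_t .
$$

By (9), $u$ is locally Lipschitz and $|xu'|\le C$. Hence $[\Phi]_\alpha\le C$.

If $s\equiv\mu$, the last term vanishes and $|xu'|\le Cx^\alpha$. Thus $u=u(0+)+O(x^\alpha)$. Letting $x\to0$ in (8) gives $u(0+)=-\alpha k$, where $k=\kappa$ for $R=D$ and $k=\kappa H$ for $R=\{0\}$. It follows that $[\Phi+kP_\alpha]_{2\alpha}\le C$.

Finally, if $b\le0$ in the benchmark, then $H=1$ and $\mathcal A\Phi\le-1$ on $(0,1]$. Comparison gives $\Phi(1)\le-\kappa$, so $b\ge\kappa-c-d$. This is impossible when $c+d<\kappa$. □

### *A.4 Proof of Proposition 3*

Normalize $[f]_\beta\le1$ when proving (C).

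**L1 scheme.** Property (M) follows from (2), because $f_i-\bar f(y)$ is a convex combination of differences $f_i-f_j$ with $j\le i$. Moreover,

$$
(\mathcal A_M-\mathcal A)f(x_i)=S(x_i)\{\bar f'(x_i-)-f'(x_i)\}+\lambda\int_0^{x_i}\frac{f(y)-\bar f(y)}{(x_i-y)^{1+\alpha}}\mathrm dy .\tag{11}
$$

For $f=P_\alpha$ and $S=S_0$, both terms are positive by strict concavity and independent of $M$ by scaling. This proves (D).

For $i=1$, both $\mathcal A_Mf(x_1)$ and $\mathcal Af(x_1)$ are $O(x_1^{\beta-\alpha})$, which gives (C). Let $i\ge2$. The lengths $h_j=x_j-x_{j-1}$ satisfy $h_j\le rx_j/j$, and $x_{j-1}\ge2^{-r}x_j$ for $j\ge2$. On cell $j\ge2$,

$$
|f-\bar f|(y)\le Cx_j^{\beta-2}h_j(x_j-y).
$$

Thus the drift term in (11) and the integral over $(x_i/2,x_i)$ are $O(x_i^{\beta-\alpha}/i)$.

The integral of $|f-\bar f|$ over cell $j$ is at most $Cx_j^{1+\beta}j^{-3}$. This also holds for $j=1$, since $\beta>-1$. The integral over $(0,x_i/2)$ in (11) is therefore bounded by

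$$
Cx_i^{\beta-\alpha}\sum_{j\le i}(j/i)^{r(1+\beta)}j^{-3}\le Cx_i^{\beta-\alpha}i^{-\min\{1,1+\beta\}} .
$$

**Fitted scheme.** The backward difference, which is $O(x_i^{\beta-1})$, is multiplied by a positive factor $1+O(1/i)$. This preserves (M) and (C). For $P_\alpha$, only the integral in (11) remains, and it gives (D).

**Midpoint scheme.** Convexity gives $h\sum_{j\le i}z_j^{-\alpha}\le x_i^{1-\alpha}/(1-\alpha)$. Collecting the backward differences in (5) then proves (M).

Replacing the sum in (5) by the integral

$$
\lambda\int_0^{x_i}\{f_i-\bar f(x_i-z)-z\bar f'(x_i-)\}z^{-1-\alpha}\mathrm dz
$$

gives exactly the L1 scheme. The expression in braces equals $\sum_{m=1}^{i-1}\Delta_{i-m}(z/h-m)^+$, where $\Delta_n=2f_n-f_{n-1}-f_{n+1}$. Therefore

$$
(\mathcal A_M^{\rm mid}-\mathcal A_M^{\rm L1})f(x_i)=\lambda h^{-\alpha}\sum_{m=1}^{i-1}E_{m,i}\Delta_{i-m},\tag{12}
$$

where $E_{m,i}$ is the unit-step midpoint sum of $(z-m)z^{-1-\alpha}$ on $[m,i]$ minus its integral. With the Peano kernel $\omega(z)=\frac12\operatorname{dist}(z,\mathbb Z)^2$,

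$$
E_{m,i}=(1+\alpha)\int_m^i\omega(z)\{(2+\alpha)mz^{-3-\alpha}-\alpha z^{-2-\alpha}\}\,\mathrm dz .\tag{13}
$$

Hence $|E_{m,i}|\le Cm^{-2-\alpha}\min\{m,i-m\}$, while $|\Delta_n|\le Ch^\beta n^{\beta-2}$. Splitting (12) at $m=i/2$ bounds it by

$$
Ch^{\beta-\alpha}\Big(i^{\beta-2}+i^{-2-\alpha}\sum_{n\le i}n^{\beta-1}\Big)\le Cx_i^{\beta-\alpha}/i .
$$

This proves (C).

For (D), it suffices to show $E_{m,i}\ge0$, since $\Delta_n\ge0$ for $P_\alpha$. The integrand of (13) changes sign once, from positive to negative, so we need only treat $i=\infty$.

On a cell $[j,j+1]$, the kernel $\omega$ has integral $1/24$, is symmetric, and decreases away from the midpoint. Jensen's and Chebyshev's inequalities give $g(j+\frac12)\le24\int\omega g\le\int g$ on that cell for convex $g$. For positive decreasing convex $g$, we also have $\sum_{j\ge0}g(y+j)\ge\int_y^\infty g+g(y)/2$. With $t=1/(2m+1)$ and $n=2+\alpha$, these yield

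$$
\frac{24E_{m,\infty}}{1+\alpha}\ge nm\sum_{j\ge m}(j+\tfrac12)^{-1-n}-\frac{\alpha m^{-1-\alpha}}{1+\alpha}\ge m^{-1-\alpha}\Big\{(1-t)^n(1+nt)-\frac12\Big\}.
$$

The function $(1-t)^n(1+nt)$ decreases in both $t$ and $n$. As $t\le1/3$ and $n\le3$, it is at least $16/27>1/2$. □

### *A.5 Proof of Theorem 1*

Uniqueness was shown in A.1. For existence with $R=D$, fix $b$ and solve

$$
\mathcal A_Mf=-1+G(b)-G(b+cx+f),\qquad f_0=0,
$$

successively at $x_1,\dots,x_M$. By (M), each scalar equation has a unique root, which is continuous in $b$. The equation can be written as $(\mathcal A_M+q)f=-1-qcx$ with $q\in[0,\Lambda]$, so (6) gives $|f|\le(1+\Lambda c)/\ell$. We can now choose $b$ as in A.3. For $R=\{0\}$, use the construction of A.3 with $\mathcal A_Mm=1$.

***Lemma A2*** *Let $0<\sigma\le1$, $\sigma\ne\theta$, and $\sigma_*=\min\{\sigma,\theta\}$. Put $y_i=x_i/x_1=i^r$. The solution of $\mathcal A_Mv(x_i)=y_i^{-\sigma}$ $(i\geq1)$, $v_0=0$, satisfies*

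$$
0\le v_i\le Cx_1^{\sigma_*}x_i^{\alpha-\sigma_*}.
$$

*Proof.* Set $Q_\sigma=x_1^\sigma P_{\alpha-\sigma}$. By (4) and (C),

$$
\mathcal A_MQ_\sigma(x_i)=\{\Psi(\alpha-\sigma)+(\mu-s(x_i))(\sigma-\alpha)+O(i^{-\alpha})\}\,y_i^{-\sigma}.
$$

If $\sigma<\theta$, the first two terms in braces sum to at least $\min\{\psi(\alpha-\sigma),\Psi(\alpha-\sigma)\}>0$. In this case take $W=Q_\sigma$.

If $\sigma>\theta$, choose $\sigma'\in(\theta,\sigma]$ with $\sigma'-\alpha\le2\rho$ and $r(\sigma'-\theta)<\alpha$. Take $W=2Q_\theta-Q_{\sigma'}$, which is at least $Q_\theta$ on the grid. The terms containing $\mu-s$ have a non-negative sum, so

$$
\mathcal A_MW(x_i)\ge\{-\Psi(\alpha-\sigma')-Ci^{r(\sigma'-\theta)-\alpha}\}\,y_i^{-\sigma'},\qquad\Psi(\alpha-\sigma')<0 .
$$

In either case, $\mathcal A_MW(x_i)\ge C^{-1}y_i^{-\sigma}$ for $i>i_0$, with $i_0$ independent of $M$ and $S$. For $1\le i\le i_0$, (6) gives $v_i\le Cx_1^\alpha\le CW_i$. For large $C$, (6) then excludes a positive maximum of $v-CW$. Non-negativity follows from comparison. □

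Use (7) with $\mathcal L=\mathcal A_M$ and $\mathcal L'=\mathcal A$. **Proposition 2** and (C) give $|\tau(x_i)|\le C/i=Cy_i^{-1/r}$. **Lemma A2** with $\sigma=1/r$, followed by **Lemma A1**(i), proves the theorem. □

### *A.6 Proof of Theorem 2*

Both lower-bound theorems rest on the following sub-solution.

***Lemma A3*** *Let $S=S_0$. There is $K>1$ such that, for all small $a>0$, there is a smooth $B_a\ge0$ vanishing on $[0,a]$ with*

$$
B_a(1)\ge C^{-1}a^\theta,\qquad(\mathcal A+\Lambda)B_a\le C\chi_{[a,Ka]} .
$$

*For an admissible scheme with $r=1$ and $a=h$, the same holds with $\mathcal A_M$ in place of $\mathcal A$. The constants $C$ and $K$ may depend on the scheme, but not on $a$.*

*Proof.* Since $\Psi(-\rho)=0$ and $\psi$ increases, $\Psi(j\alpha-\rho)\ge\mu j\alpha$. Hence

$$
V=\sum_{n\ge0}\frac{(-\Lambda)^n}{\prod_{j=1}^n\Psi(j\alpha-\rho)}\,P_{n\alpha-\rho}
$$

converges in $[\,\cdot\,]_{-\rho}$, and (4) gives $(\mathcal A+\Lambda)V=0$. Also $V(x)\to+\infty$ as $x\downarrow0$. At a first positive zero of $V$, formula (2) would give $(\mathcal A+\Lambda)V<0$. Thus $\inf_{(0,1]}V>0$.

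Set $U=P_{\alpha-1}-C_0P_\alpha$. Since $\psi(\alpha-1)=0$, a sufficiently large $C_0$ gives

$$
(\mathcal A+\Lambda)U\le-\frac{\mu(1-\alpha)}x+\Lambda x^{\alpha-1}-C_0\Psi(\alpha)\le-\frac{\mu(1-\alpha)}{2x}.
$$

Choose a smooth $\zeta$ with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Define

$$
F_a=a^\theta V+aU,\qquad B_a(x)=\zeta(x/a)F_a(x).
$$

Because $\theta<1$, we have $F_a\ge C^{-1}a^\theta$ on $(0,1]$ for small $a$. Also $[B_a]_{-\rho}\le Ca^\theta$ and $\int_0^{2a}F_a\le Ca^{1+\alpha}$. For $x\ge3a$,

$$
(\mathcal A+\Lambda)B_a(x)\le(\mathcal A+\Lambda)F_a(x)+\lambda\int_0^{2a}\frac{F_a(y)\,\mathrm dy}{(x-y)^{1+\alpha}}\le-\frac{\mu(1-\alpha)}2\,\frac ax+C\Big(\frac ax\Big)^{1+\alpha}.\tag{14}
$$

On $[a,3a]$, the left side is at most $C[B_a]_{-\rho}x^{-\theta}\le C$. The final bound in (14) therefore holds for all $x\ge a$ after enlarging $C$. It is negative for $x>Ka$ when $K$ is large. On $[0,a]$, the left side vanishes.

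For the scheme, (C) adds at most $Ch^\theta x_i^{-\theta}i^{-(1-\rho)}=Ci^{-1-\alpha}$. This is absorbed into the last term of (14). □

The upper bounds in **Theorem 2** follow from **Theorem 1**. For the lower bounds, use (7) with $\mathcal L=\mathcal A_M$ and $\mathcal L'=\mathcal A$. Decompose $\Phi=-kP_\alpha+(\Phi+kP_\alpha)$, and set $\nu=\min\{\alpha,(1-\theta)/2\}$. By (D), (C), and **Proposition 2**,

$$
\tau(x_i)\ge k\delta_i-Cx_i^\alpha/i\ge k\delta_i-C_1h^\nu i^{-(1-\nu)}.\tag{15}
$$

Let $\mathcal A_Mw(x_i)=i^{-(1-\nu)}$ with $w_0=0$. Since $1-\nu>\theta$, **Lemma A2** gives $w\ge0$ and $w(1)\le Ch^\theta$.

As $\min_{i\le K}\delta_i>0$, **Lemma A3** gives a constant $\eta>0$, independent of $h$, with $\eta(\mathcal A_M+\Lambda)B_h(x_i)\le k\delta_i$ for all $i\geq1$. Then $v=\eta B_h-C_1h^\nu w$ satisfies

$$
(\mathcal A_M+q)v\le\tau,\qquad v(1)\ge C^{-1}h^\theta-Ch^{\theta+\nu}.
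$$

For small $h$, we have $|e(1)|\le b/2$, and hence $q(0)\ge G'(2b)>0$. **Lemma A1**(ii) yields $H_M-H\ge C^{-1}h^\theta$.

Finally, (7) at $x_1$, (15), and **Theorem 1** give $a_{10}e(x_1)\ge k\delta_1-Ch^\alpha$. Applying (C) to $P_\alpha$ gives $a_{10}\le Ch^{-\alpha}$. Therefore $e(x_1)\ge C^{-1}h^\alpha$. □

### *A.7 Proof of Theorem 3*

Here $\mathcal A$ and $\Phi=Ju$ refer to $S_0$. By A.3, we can fix a small $x_*\in(0,1)$ such that $u\le-3\alpha k/4$ on $(0,x_*]$.

**Step 1: reduction to a linear inequality.** Let $\xi$ be smooth and compactly supported in $(0,x_*)$, with $0\le\xi\le\delta\le\mu/2$ and $|x\xi'|\le\mu$. Then $\tilde S=x^{1-\alpha}(\mu-\xi)$ belongs to $\mathcal S$. Write its potential as $J\tilde u$. Equation (7) holds with

$$
\mathcal L=\mathcal A,\qquad\varepsilon=H(S_0)-H(\tilde S),\qquad\tau=-\xi\tilde u .
$$

**Lemma A1**(i) with $v=C\delta P_\alpha$ gives $|\varepsilon|+|e|\le C\delta$. Then (7) gives $|\mathcal Ae|\le C\delta$, and (9) gives $|u-\tilde u|\le C\delta$.

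Fix $\delta$ so small that $\tilde u\le-\alpha k/2$ on $(0,x_*]$ and $|e(1)|\le b/2$. Then $\tau\ge\alpha k\xi/2$ and $q(0)\ge G'(2b)$. By **Lemma A1**(ii),

$$
v\ge0,\quad v(0)=0,\quad(\mathcal A+\Lambda)v\le\xi\quad\Longrightarrow\quad H(S_0)-H(\tilde S)\ge C^{-1}v(1).\tag{16}
$$

**Step 2: the bound $x_1^\theta$.** Fix a smooth $w$ with values in $[0,1]$, equal to $1$ on $[1,K]$ and supported in $(1/2,2K)$. Put $a=x_*x_1/(2K)$ and $\xi(x)=\delta'w(x/a)$. A small fixed $\delta'>0$ makes Step 1 applicable, and the support of $\xi$ lies below $x_1$. By **Lemma A3**, (16) applies to $v=C^{-1}B_a$ and gives the lower bound $C^{-1}x_1^\theta$.

**Step 3: the bound $M^{-1}$.** Divide $(x_*/2,x_*)$ into $2M$ equal open intervals. At least $M$ of them contain no sample point. Put a rescaled copy of one compactly supported smooth bump in each of these. The sum $w$ satisfies

$$
0\le w\le1,\qquad|w'|\le CM,\qquad\int_0^1w\ge C^{-1}.
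$$

Step 1 applies to $\xi=\delta'w/M$ for a small fixed $\delta'$. By (10) and comparison, there is $v\ge0$ with $v(0)=0$, $(\mathcal A+\Lambda)v=w$, and $|v'|\le Cx^{\alpha-1}$. By (16), it remains to prove $v(1)\ge C^{-1}$.

Integrating (8) gives

$$
\int_0^1w=\mu v(1)+\int_0^1\{\ell(1-y)^{-\alpha}+\Lambda-\mu(1-\alpha)y^{-\alpha}\}v(y)\,\mathrm dy\le C\max v .
$$

Thus $\max v\ge C^{-1}$. Since $v$ is uniformly $\alpha$-Hölder continuous, $v\ge\eta$ on some interval $[y,y+\eta]\subset D$, where $\eta>0$ is independent of $M$ and the points.

Let $x$ minimize $v$ on $[y,1]$. If $v(x)\ge\eta$, we are done. Otherwise $x>y+\eta$ and $v'(x)\le0$. Splitting the integral in (2) at $y$ and $y+\eta$ gives

$$
0\le(\mathcal A+\Lambda)v(x)\le(\Lambda+\ell\eta^{-\alpha})v(x)-\lambda\eta\{\eta-v(x)\}.
$$

Hence $v(1)\ge v(x)\ge C^{-1}$.

Choosing the outflow of Step 2 or Step 3, according to which of $x_1^\theta$ and $M^{-1}$ is larger, completes the proof. □
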